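# Exact Full Gradients from Nearly Linearly Many Unlabeled Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trainable Optimizer of Wang and Klabjan observes only mini-batch gradients, and its estimate of the full gradient has mean squared error $O(1/t)$. We ask how much better an optimizer with the same information can do. For $N$ losses and batch size $b$, the known route to an exact gradient takes about $\binom Nb^2$ iterations. We prove that $O(N\log N\log b)$ iterations suffice whenever different collections of $2b$ per-sample gradients have different sums. General position in dimension $4b-1$ implies this condition. The bound yields linear convergence, and it is optimal up to logarithmic factors for all $2\le b\le N/200$, even among methods that are told the batch indices. For fixed $b$, distinct sums of $b+1$ gradients already give complexity $\Theta(N\log N)$, whereas distinct sums of $b-1$ gradients allow instances that need $\Omega(N^2)$. Under still weaker separation, the $1/t$ rate remains optimal for much longer. All bounds count gradient evaluations; the fitting step is an exhaustive search.

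## 1 Introduction

Consider minimizing $F(w)=\frac1N\sum_{n=1}^Nf_n(w)$ over $w\in\mathbb R^d$. At iteration $t$, a fresh uniformly random $b$-subset $\mathcal B_t$ of the indices is drawn, and the optimizer receives
$$g_t=\frac1b\sum_{n\in\mathcal B_t}\nabla f_n(w_t).$$
Wang and Klabjan (2025) study updates
$$w_{t+1}=w_t-\gamma_t\widehat G_t,\tag{1}$$
where $\widehat G_t$ is computed from the iterates and mini-batch gradients seen so far. It uses neither the indices nor the individual gradients. Their Trainable Optimizer (TO) fits an affine model to the $g_t$. For strongly convex $F$, they bound both $\mathbb E\|w_t-w^*\|^2$ and $\mathbb E\|\widehat G_t-\nabla F(w_t)\|^2$ by $O(1/t)$.

Since the sum is finite, the approximation error can eventually be made zero. The question is when. Write $K=\binom Nb$. The estimator of Arjevani et al. (2020), with each batch treated as one component, takes $O(K^2\log K)$ iterations. For $N=60{,}000$ and $b=64$, sizes used in the TO experiments, $K^2$ exceeds $10^{433}$.

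We show that the answer depends on coincidences among sums of per-sample gradients. Call a list of vectors *$h$-separated* if its sums of $h$ terms are all different, apart from reordering. Table 1 summarizes the results.

| Per-sample gradients | Iterations for one exact gradient | Reference |
|---|---|---|
| Arbitrary | $O(K^2\log K)$ | Arjevani et al. (2020) |
| $2b$-separated | $O(N\log N\log b)$ | Theorem 3.4 |
| $(b+1)$-separated | $O(N\log K)$ | Theorem 3.4 |
| Separated to all orders, indices disclosed | $\Omega(N+\frac Nb\log N)$ | Theorem 3.6 |
| $(b-1)$-separated, $b$ fixed | $\Omega(N^2)$ | Theorem 3.7 |
| $h$-separated, $b/4\le h<b$, $b$ fixed | $\Omega(N^{2(b-h)/5})$ | Theorem 3.8 |

*Table 1: Cost of recovering the full gradient.*

The paper makes three contributions.

- We give an optimizer of the form (1) that recovers the full gradient in a nearly linear number of iterations and converges linearly. The dimension may be far smaller than $N$, and the data need not be random.
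- We prove a lower bound that matches this recovery cost up to logarithmic factors, and up to a constant for fixed $b$.
- We show that the separation order $b+1$ cannot be lowered by two. For smaller orders, we show that both $1/t$ bounds of Wang and Klabjan are optimal over a long horizon.

Section 2 discusses earlier work. Section 3 gives the algorithm, its analysis and the lower bounds. The proofs are collected in the appendix.

## 2 Related Work

### 2.1 Variance Reduction without Indices

SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) converge linearly by using component indices. For $b=1$, Arjevani (2017) proved that hiding the indices forces $\Omega(N^2)$ iterations. His instance consists of many copies of two functions.

The closest work is Arjevani et al. (2020). They recover the full gradient by rounding empirical frequencies, which nearly matches that lower bound. We borrow their idea of sampling at one point until the gradient is known exactly. Frequency counting has to observe every batch, so it needs order $K\log K$ iterations even when all batch gradients differ. Our method observes a vanishing fraction of the batches.

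### 2.2 Recovering Vectors from Their Sums

Recovering a set from *all* its $b$-element sums is a classical problem (Selfridge and Straus, 1958). Uniqueness theorems for overcomplete dictionaries (Aharon et al., 2006; Hillar and Sommer, 2015) assume a condition similar to general position. They use several observations on each support with varying real coefficients, which mini-batch averages do not provide.

Spielman et al. (2012) treat square invertible dictionaries. Lam et al. (2021) separate aggregated federated updates using participation statistics. Chen et al. (2022) efficiently recover random sparse batches from their Gram matrix. To our knowledge, no nearly linear sample bound was known under separation or general position alone.

Several of our tools are standard. Separated sets are the $B_h$-sets of additive number theory (Bose and Chowla, 1962). We count solution patterns through bases, as in Rónyai et al. (2001), and we adapt Odlyzko's (1988) bound on binary vectors in a subspace. Lemma A.3 uses a weighted form of an inequality of Lions and Villani (1995).

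## 3 Trainable Optimizer with a Gradient Dictionary

Throughout, $2\le b\le N/200$, $\rho=b/N$ and $K=\binom Nb$. Logarithms are natural unless a base is shown.

### 3.1 The Dictionary TO Algorithm

**Definition 3.1.** Vectors $x_1,\dots,x_N$ are *$h$-separated* if $x_{i_1}+\dots+x_{i_h}=x_{j_1}+\dots+x_{j_h}$ implies that the two multisets of indices coincide.

Separation of order $h$ implies separation of every smaller order. In particular the vectors are distinct, so we regard them as a set. There are two simple sufficient conditions.

- *General position.* Suppose that any $d+1$ or fewer of the vectors are affinely independent. If $d\ge2h-1$, they are $h$-separated, because a coincidence is an affine dependence among at most $2h$ vectors.
- *A little randomness.* Suppose that the vectors are independent and none has an atom heavier than $N^{-2h-1}$. By a union bound, they are $h$-separated with probability at least $1-1/N$, in any dimension.

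For a finite set $A$ of vectors, let $\Sigma A$ be its sum, and put
$$S(Y)=\{\Sigma A: A\subset Y,\ |A|=b\}.$$
In place of an affine model, we take the optimizer variable to be a set $Y$ of $N$ vectors. We fit it by driving the approximation loss $\sum_i\operatorname{dist}(bg_i,S(Y))^2$ to zero.

**Algorithm 1: Dictionary TO**

*Input:* initial point $w$, stage length $n$, learning rate $\gamma$. Repeat:

1. Keep $w$ fixed and collect mini-batch gradients $g_1,\dots,g_n$.
2. Find a $(b+1)$-separated $N$-set $Y$ with $bg_i\in S(Y)$ for all $i$.
3. Set $\widehat G=\Sigma Y/N$, or $\widehat G=0$ if there is no such $Y$.
4. Set $w\leftarrow w-\gamma\widehat G$.

This has the form (1), with $\gamma_t=0$ except at the end of a stage. Line 2 is a finite search in exact arithmetic. Each assignment of index sets to observations gives a linear system for $Y$, and separation excludes finitely many subspaces.

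### 3.2 Analyses

Fix the set $X$ of per-sample gradients at the current point. The *pattern* of a candidate $Y$ is
$$\mathcal P(Y)=\{B\subset X:\ |B|=b,\ \Sigma B\in S(Y)\},$$
and its *density* is $|\mathcal P(Y)|/K$. A candidate fits the observations exactly when every sampled batch lies in its pattern. We first show that only candidates close to $X$ have dense patterns.

**Proposition 3.2.** Let $X$ and $Y$ be $(b+1)$-separated $N$-sets. Let $m=|X\setminus Y|$, and let $\mathcal P(Y)$ have density $1-\varepsilon$. If $\varepsilon\le1/100$, then
$$m\rho\le\tfrac13\qquad\text{and}\qquad\varepsilon\ge m\rho\,(1-m\rho-\rho).$$

Although there are infinitely many candidates, they produce few patterns.

**Proposition 3.3.** Fix $X$, and let $Y$ range over the $(b+1)$-separated $N$-sets.

1. There are at most $K^{3N}$ patterns.
2. The candidates with $|X\setminus Y|=m$ give at most $(N(K^2+1))^m$ patterns.
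3. If $X$ is $2b$-separated, then for each integer $\lambda\ge1$, at most $\exp(500\lambda N\log N\log b)$ patterns have density at least $e^{-\lambda}$.

Part 3 is what makes the bound nearly linear for large batches. A dense pattern forces many short equations between $Y$ and $X$, and short equations take few bits to describe. Equations of length $O(j)$ determine all but $O(\lambda N/j)$ of the $N$ degrees of freedom of $Y$. We combine these descriptions over dyadic $j$.

**Theorem 3.4.** Suppose that either

- $X$ is $2b$-separated and $n\ge10^5N\log N\log b$, or
- $X$ is $(b+1)$-separated and $n\ge600N\log K$.

Then, with probability at least $1-K^3e^{-(1-2\rho)\rho n}$, the only solution of line 2 is $Y=X$. In that case $\widehat G=\nabla F(w)$.

**Theorem 3.5.** Let $F$ be $c$-strongly convex with $L$-Lipschitz gradient on $\mathbb R^d$. Suppose that the $f_n$ are real analytic and that their gradients are $2b$-separated at some point. Run Algorithm 1 with $\gamma=1/(2L)$ and $n\ge10^5N\log N\log b$. For almost every $w_1$ and every $m$, with probability at least $1-mK^3e^{-0.99\rho n}$, the first $m$ directions are exact and
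$$\|w_{mn+1}-w^*\|^2\le\Big(1-\frac c{2L}\Big)^m\|w_1-w^*\|^2.$$
Without analyticity, the same conclusion holds whenever the gradients are $2b$-separated along the exact gradient descent trajectory from $w_1$.

Thus reducing the squared distance by a factor $\epsilon$, with failure probability $\delta$, takes
$$O\Big(m\Big(N\log^2N+\frac Nb\log\frac m\delta\Big)\Big)\ \text{ iterations},\qquad m=\Big\lceil\frac{2L}c\log\frac1\epsilon\Big\rceil .$$

The theorem covers $L_2$-regularized binary logistic regression in every dimension, provided the feature vectors are nonzero and pairwise distinct up to sign. Indeed, a coincidence valid for all $w$ would give $\sum_nk_n\alpha_n/(1+e^{\alpha_ns})\equiv0$ on a generic line, where the $|\alpha_n|$ are distinct and nonzero. Among the terms with $k_n\ne0$, the one with the largest $|\alpha_n|$ has a pole at $s=i\pi/\alpha_n$ that no other term cancels. Each coincidence is therefore confined to a null set.

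### 3.3 Lower Bounds

All our lower bounds use the losses
$$f_n(w)=\frac c2\|w\|^2+\langle x_n,w\rangle.\tag{2}$$
At every $w$, the per-sample gradients are a translate of $X=\{x_n\}$. The observation $g_t-cw_t$ is a random batch mean, wherever the optimizer moves. Finding $w^*$ or $\nabla F(w_t)$ amounts to estimating $\bar x=\Sigma X/N$.

**Theorem 3.6.** Consider any estimator of $\bar x$ from $t$ batch means, even one that is given the batch indices. There is a set $X$, separated to all orders, on which it misses $\bar x$ with probability at least $(1-\rho)^t$. If
$$t\le\max\Big\{\frac N8,\ \frac{N\log N}{4b}\Big\},$$
there is such a set on which it misses with probability at least $1-N^{-1/2}$.

The first bound of Theorem 3.4 is therefore within a factor $O(\log^2N)$ of optimal. For fixed $b$, both bounds have the optimal order $N\log N$. The exponential decay rate of the failure probability is also optimal, up to a factor $1+O(\rho)$.

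The next result shows that the separation order cannot be lowered much.

**Theorem 3.7.** For each $b$ there is $c_b>0$ with the following property. For every $N$, there are two $(b-1)$-separated $N$-sets such that any estimator using $t\le c_bN^2$ unlabeled batch means misses $\bar x$ with probability at least $1/4$ on one of them.

With less separation, even the rate $1/t$ cannot be improved for a long time.

**Theorem 3.8.** There is an absolute constant $c_0>0$ such that the following holds. Let $b/4\le h<b$, and suppose that $\Lambda=K/(2bN)^h\ge b^3$. Fix $d\ge1$, $D_V>0$ and $1\le t\le c_0\Lambda^{2/5}$. There are two problems of the form (2), each with $h$-separated gradients, mini-batch variance at most $D_V$ and $\|w^*\|\le\sqrt{D_V}/c$, such that every optimizer (1) satisfies
$$\max\mathbb E\|w_{t+1}-w^*\|^2\ge\frac{c_0D_V}{c^2t},\qquad\max\mathbb E\|\widehat G_t-\nabla F(w_t)\|^2\ge\frac{c_0D_V}t .$$
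The maxima are over the two problems. If $d\le h$, the gradients can also be taken in general position.

These problems satisfy the assumptions of Wang and Klabjan with $L=c$. For gradients in general position and fixed $b$, the results give a transition at $d\asymp b$. If $d\ge2b+1$, the error is zero with high probability after $O(N\log N)$ iterations. If $d\le b/2$, the worst-case error remains of order $1/t$ for $N^{\Omega(b)}$ iterations.

## 4 Conclusion

For separated data, unlabeled mini-batch gradients determine the full gradient almost as quickly as labeled ones do. The $1/t$ guarantee of TO can then be replaced by linear convergence. Without enough separation, that guarantee is optimal over a long horizon.

We have not settled separation of order exactly $b$, or the logarithmic gap for growing $b$. We also do not know whether the fitting step can be made polynomial-time or stable under rounding errors.

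## A Proofs

### A.1 Technical Lemmas

**Lemma A.1.** Let $Y$ be a $(b+1)$-separated $N$-set, and let $A,A'$ range over its $b$-subsets.

1. For $v\ne0$, at most $\binom N{b-1}$ pairs satisfy $\Sigma A-\Sigma A'=v$. If $v\notin Y-Y$, at most $\frac12\binom N{b-1}$ do.
2. For any $v$, at most $2\binom N{b-1}$ pairs satisfy $\Sigma A+\Sigma A'=v$.
3. For $x\notin Y$ and $Y_0\subset Y$, at most $\binom{|Y_0|}{b-2}$ of the $(b-1)$-sets $C\subset Y_0$ satisfy $x+\Sigma C\in S(Y)$.

*Proof.* For distinct $y_1,y_2\in Y$ and $b$-sets $A_1,A_2\subset Y$, separation gives
$$\Sigma A_1-\Sigma A_2=y_1-y_2\quad\Longrightarrow\quad y_1\in A_1.\tag{3}$$
Also, in parts 1 and 2 the set $A$ determines $A'$.

For part 1, let each pair claim the sets $A\setminus\{a\}$ with $a\in A\setminus A'$. Suppose that two pairs $(C\cup\{a_i\},A_i')$, $i=1,2$, claim the same $C$. Then $\Sigma A_1'-\Sigma A_2'=a_1-a_2$, so (3) gives $a_1\in A_1'$, a contradiction. Each pair claims at least one set, and at least two if $v\notin Y-Y$.

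For part 2, two pairs $(C\cup\{a_i\},A_i')$ satisfy $\Sigma A_1'-\Sigma A_2'=a_2-a_1$, so $a_2\in A_1'$. Hence each $(b-1)$-set lies in at most $b+1$ of the sets $A$. Each $A$ contains $b$ such sets, and $(b+1)/b\le2$.

For part 3, write $x+\Sigma C=\Sigma A$. Since $x\notin Y$, there is some $y\in C\setminus A$. Let $C$ claim $C\setminus\{y\}$. If distinct $C_1,C_2$ claim the same set, then $\Sigma A_1-\Sigma A_2=y_1-y_2$, and (3) contradicts $y_1\notin A_1$. ∎

**Lemma A.2.** For $1\le h<b$, there are $h$-separated points $a_0,\dots,a_N\in\mathbb Z^h$ such that any $h+1$ are affinely independent and the $b$-subsets have at most $(2bN)^h$ different sums.

*Proof.* Choose a prime $N<Q\le2N$. Let $a_n=(n,n^2,\dots,n^h)$, with entries reduced to $\{0,\dots,Q-1\}$. By Newton's identities in $\mathbb F_Q$, a sum of $h$ points determines their multiset of indices. The Vandermonde determinant gives affine independence modulo $Q$, and hence over $\mathbb R$. Each coordinate of a $b$-fold sum takes at most $2bN$ values. ∎

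For discrete laws, write $H(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the standard facts that $H^2(p,q)\le\|p-q\|_1$, that applying a map cannot increase $H$, and that
$$\mathrm{TV}(p^{\otimes t},q^{\otimes t})\le\sqrt t\,H(p,q).\tag{4}$$
For a law $p$ on $\mathbb Z$, let $p^+$ be its shift by one, $\Delta p$ its first difference, and $\Delta^2p$ its centered second difference.

**Lemma A.3.** Let $p$ be a finitely supported law on $\mathbb Z$, let $\sigma\ge1$, and put
$$\mathcal E(p)=\sum_s(\sigma^2+s^2)(\Delta^2p(s))^2+\sum_s(\Delta p(s))^2.$$
Then $H^2(p,p^+)=O\big(\sqrt{\mathcal E(p)/\sigma}\big)$, with an absolute constant.

*Proof.* Let $f$ be the convolution of $p$ with three uniform densities on $[-\frac12,\frac12]$. Then $f''(x)=\Delta^2p(s)$ for $|x-s|<\frac12$, and $f'$ linearly interpolates the first differences.

Put $u(x)=\sigma^2+x^2$. For $\eta>0$, let $J=\int uf'^4/(f+\eta)^2$. Integration by parts, Cauchy–Schwarz and $|u'|\le2\sqrt u$ give
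$$J=\int\frac{3uf'^2f''+u'f'^3}{f+\eta}\le\sqrt J\,\big(3\|\sqrt u\,f''\|_2+2\|f'\|_2\big).$$
Hence $J=O(\mathcal E(p))$, and
$$\int\Big(\sqrt{f(x+1)+\eta}-\sqrt{f(x)+\eta}\Big)^2dx\le\frac14\int\frac{f'^2}{f+\eta}\le\frac14\sqrt{\frac{\pi J}\sigma}.$$
Let $\eta\to0$ and round to the nearest integer. This proves the claimed bound for $H^2(\tilde p,\tilde p^+)$, where $\tilde p=p+\frac16\Delta^2p$ is the rounded law of $f$.

Finally, Cauchy–Schwarz gives $H^2(p,\tilde p)\le\frac16\|\Delta^2p\|_1=O(\sqrt{\mathcal E(p)/\sigma})$. The triangle inequality completes the proof. ∎

### A.2 Proof of Proposition 3.2

Call a batch *good* if it lies in $\mathcal P(Y)$, and *bad* otherwise. Let $X_1$ consist of the points for which more than one fifth of the batches containing them are bad. Put $X_0=X\setminus X_1$.

**The set $X_1$ is small.** For a uniform batch $B$, let $J=|B\cap X_1|$ and $\mu=\mathbb EJ=\rho|X_1|$. Since $\mathbb EJ^2\le\mu+\mu^2$,
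$$\mu/5\le\mathbb E[J\mathbf 1_{\rm bad}]\le\sqrt{(\mu+\mu^2)/100}.$$
Therefore $\mu\le1/3$.

**Differences in $X_0$ are differences in $Y$.** Take distinct $x,x'\in X_0$. The number of $(b-1)$-sets $C\subset X\setminus\{x,x'\}$ for which both $C\cup\{x\}$ and $C\cup\{x'\}$ are good is at least
$$\binom{N-2}{b-1}-\frac25\binom{N-1}{b-1}\ge\Big(\frac35-2\rho\Big)\binom N{b-1}>\frac12\binom N{b-1}.$$
Since $X$ is separated, these give different representations of $x-x'$ as a difference of two elements of $S(Y)$. Lemma A.1(1) yields $x-x'\in Y-Y$.

**A translate or reflection of $X_0$ lies in $Y$.** Fix $x_0\in X_0$. For every other $x\in X_0$, write $x-x_0=p_x-q_x$ with distinct $p_x,q_x\in Y$. For two such points, also write $x-x'=y-y'$. As $Y$ is $3$-separated, the multisets $\{p_x,q_{x'},y'\}$ and $\{q_x,p_{x'},y\}$ coincide.

If $p_x\ne p_{x'}$ and $q_x\ne q_{x'}$, then $p_x=q_{x'}=y$. In that case $y$ occurs at least twice in the first multiset and only once in the second, which is impossible. So any two of the distinct pairs $(p_x,q_x)$ agree in one coordinate. It follows that they all agree in the same coordinate. Consequently $v+X_0\subset Y$ or $v-X_0\subset Y$ for some $v$.

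**The map is the identity.** At least $(1-\mu-\varepsilon)K>K/2$ good batches lie inside $X_0$. For each of them, both $\Sigma B$ and $bv\pm\Sigma B$ belong to $S(Y)$, with the sign found above. Since $K/2>2\binom N{b-1}$, Lemma A.1(2) excludes the minus sign. Lemma A.1(1) then forces $v=0$. Thus $X_0\subset Y$ and $m\rho\le\mu\le1/3$.

**Each missing point creates bad batches.** Assume $m\ge1$, and consider the batches with exactly one point in $X\setminus Y$. Lemma A.1(3), applied with $Y_0=X\cap Y$, gives
$$\varepsilon K\ge m\left[\binom{N-m}{b-1}-\binom{N-1}{b-2}\right]\ge m\binom{N-1}{b-1}\big(1-(m-1)\rho-2\rho\big).$$
The claim follows from $\binom{N-1}{b-1}=\rho K$. ∎

### A.3 Proof of Proposition 3.3

Regard $X$ and $Y$ as $d\times N$ matrices and batches as index sets. The pattern is determined by which of the $K^2$ *batch equations* $Y\mathbf 1_A=X\mathbf 1_B$ hold.

**Parts 1 and 2.** Suppose that $m$ specified columns of $Y$ are unknown and the others are fixed. Among the true batch equations, choose a maximal family whose coefficient vectors on the unknown columns are linearly independent. It has at most $m$ members. Any other batch equation holds exactly when its coefficient vector is a combination of theirs and its constant term is the same combination of their constant terms.

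Hence there are at most $(K^2+1)^m$ patterns. Taking $m=N$ gives part 1. For part 2, order $Y$ so that it agrees with $X$ outside $m$ columns. There are at most $N^m$ choices for these columns.

**Part 3.** Let $\mathcal A=\{A:|A|=b,\ Y\mathbf 1_A\in S(X)\}$. Both $\mathcal A$ and $\mathcal P(Y)$ have size $|S(X)\cap S(Y)|$, which we assume is at least $e^{-\lambda}K$.

For $1\le j\le b$, a *$j$-relation* is a true equation
$$Y(\mathbf 1_D-\mathbf 1_{D'})=X(\mathbf 1_R-\mathbf 1_{R'}),\qquad|D|=|D'|=j,\quad|R|=|R'|=2j,$$
where the sets may overlap. Let $V_j\subset\mathbb R^N$ be the span of the vectors $\mathbf 1_D-\mathbf 1_{D'}$ occurring in $j$-relations. We claim that
$$k:=\operatorname{codim}V_j\le8\lambda N/j.\tag{5}$$

This is trivial if $j<3\lambda$, so assume $j\ge3\lambda$. Draw a uniform $(b-j)$-set $C$, and then independent uniform $j$-subsets $D,D'$ of its complement. Call the draw *successful* if $C\cup D$ and $C\cup D'$ both lie in $\mathcal A$. By Cauchy–Schwarz, success has probability at least $e^{-2\lambda}$.

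Condition on a pair $(D,D')$ that occurs in no $j$-relation. Then $C$ is uniform over at least $\binom{N-2j}{b-j}$ sets. Each successful $C$ gives batches $B,B'$ with
$$X\mathbf 1_B=Y\mathbf 1_{C\cup D},\qquad X\mathbf 1_{B'}=Y\mathbf 1_{C\cup D'}.$$
Different sets $C$ give different $B$, because $Y$ is separated.

All these pairs have the same value of $X(\mathbf 1_B-\mathbf 1_{B'})$. Since $X$ is $2b$-separated, they have the same vector $\mathbf 1_B-\mathbf 1_{B'}$. Its length $\ell=|B\setminus B'|$ exceeds $2j$, since otherwise padding with common indices would give a $j$-relation. The number of successful $C$ is therefore at most
$$\binom{N-2\ell}{b-\ell}\le\Big(\frac b{N-3b}\Big)^{\ell-j}\binom{N-2j}{b-j}\le e^{-j}\binom{N-2j}{b-j}.$$
Removing the conditioning, we obtain
$$\Pr(\mathbf 1_D-\mathbf 1_{D'}\in V_j)\ge e^{-2\lambda}-e^{-j}\ge e^{-3\lambda}.\tag{6}$$

For a bound in the other direction, choose a set $I$ of $k$ coordinates such that a vector in $V_j$ is determined by its entries outside $I$. Put $s=|I\cap D|$ and $s'=|I\setminus(C\cup D)|$. Given $C$, $D'$ and $D\setminus I$, the set $D\cap I$ is uniform over $\binom{s+s'}s\ge2^{\min(s,s')}$ possibilities. At most one of them puts $\mathbf 1_D-\mathbf 1_{D'}$ in $V_j$.

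The set $D$ is a uniform $j$-set, and the complement of $C\cup D$ is a uniform set of size $N-b\ge j$. Maclaurin's inequality gives
$$\Pr(\mathbf 1_D-\mathbf 1_{D'}\in V_j)\le\mathbb E2^{-s}+\mathbb E2^{-s'}\le2\Big(1-\frac k{2N}\Big)^j\le2e^{-kj/(2N)}.$$
Together with (6), this proves (5).

We now encode the pattern. Let $r=\lfloor\log_2b\rfloor$. For $j=1,2,4,\dots,2^r$ in turn, record $j$-relations whose coefficient vectors on $Y$ enlarge the current span, until that span contains $V_j$. Round $j$ records at most $16\lambda N/j$ relations. This is trivial for $j=1$, and follows from (5) at $j/2$ otherwise.

In a last round, record true batch equations in the same way, until the span contains $\mathbf 1_A$ for all $A\in\mathcal A$. By (5), at most $16\lambda N/b$ are needed.

The record determines a subspace containing every such $\mathbf 1_A$, together with the restriction of $Y$ to that subspace. It therefore determines the pattern. There are at most $N^{6j}$ possible $j$-relations and $N^{2b}$ batch equations, so each round has at most $N^{112\lambda N}$ outcomes. The number of rounds is $r+2\le3\log_2b$, and $336/\log2<500$. ∎

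### A.4 Proof of Theorem 3.4

The set $X$ solves line 2. A pattern of density $\psi$ contains all $n$ sampled batches with probability $\psi^n$. We sum this over the nonempty patterns of candidates $Y\ne X$.

First take $\psi<0.99$, and let $\lambda=\lceil\log(1/\psi)\rceil$. Then $e^{-\lambda}\le\psi\le e^{-\lambda/100}$. Under either hypothesis on $n$, Proposition 3.3 bounds the number of patterns with this $\lambda$ by $e^{\lambda n/200}$. Their total contribution is at most
$$\sum_{\lambda\ge1}e^{-\lambda n/200}\le2e^{-\rho n}.$$

Now take $\psi=1-\varepsilon\ge0.99$, and let $m=|X\setminus Y|\ge1$. If $m=1$, Proposition 3.2 gives $\varepsilon\ge(1-2\rho)\rho$. These patterns contribute at most $N(K^2+1)e^{-(1-2\rho)\rho n}$.

If $m\ge2$, the same proposition gives $\varepsilon\ge0.66\,m\rho\ge\rho+m\rho/8$. Both hypotheses imply $n\ge32N\log N$, so $\rho n/8\ge4\log K$. These patterns contribute at most
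$$\sum_{m\ge2}K^{3m}e^{-\rho n-m\rho n/8}\le e^{-\rho n}.$$
Adding the three contributions and using $N(K^2+1)+3\le K^3$ proves the theorem. ∎

### A.5 Proof of Theorem 3.5

Let $\Phi(w)=w-\nabla F(w)/(2L)$. Cocoercivity and strong convexity give
$$\|\Phi(w)-w^*\|^2\le\Big(1-\frac c{2L}\Big)\|w-w^*\|^2.$$
Until its first decoding error, the algorithm follows the orbit of $w_1$ under $\Phi$. If the gradients are $2b$-separated on this orbit, Theorem 3.4 and a union bound over the stages give the claim.

In the analytic case, each of the finitely many coincidences is an analytic equation that does not hold identically. Separation therefore fails only on a null set. Since $\|\Phi(w)-\Phi(w')\|\ge\frac12\|w-w'\|$, preimages of null sets under $\Phi$ are null. Almost every orbit avoids the exceptional set. ∎

### A.6 Proof of Theorem 3.6

Draw independent standard Gaussian vectors $x_n$. They are almost surely separated to all orders. Let $V$ be the span of $\mathbf 1_{\mathcal B_1},\dots,\mathbf 1_{\mathcal B_t}$. If $\mathbf 1\notin V$, then $\bar x$ has a nonatomic law given the observations and indices. The average success probability is thus at most $\Pr(\mathbf 1\in V)$, and it suffices to bound this quantity.

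The event $\mathbf 1\in V$ requires every index to be sampled. Index 1 is missed with probability $(1-\rho)^t$, which proves the first claim.

Let $U$ count the missed indices. Their indicators are negatively correlated, so $\Pr(U=0)\le1/\mathbb EU$ by Chebyshev's inequality. If $t\le N\log N/(4b)$, then $\mathbb EU\ge Ne^{-2\rho t}\ge\sqrt N$, as required.

In the remaining case, $N\log N/(4b)<t\le N/8$, so $b>2\log N$. A vector in a subspace of dimension at most $t$ is determined by some fixed $t$ coordinates. The number of batch indicators in such a subspace is therefore at most
$$\sum_{j\le b}\binom tj\le(8\rho)^{-b}(1+8\rho)^t\le(e/8)^b(N/b)^b\le e^{-b}K.$$
If $\mathbf 1\in V$, then some $\mathbf 1_{\mathcal B_i}$ lies in the span of $\mathbf 1$ and the earlier indicators. This has probability at most $te^{-b}\le1/N$. ∎

### A.7 Proof of Theorem 3.7

Let $W$ be the $N+1$ points of Lemma A.2 with $h=b-1$. For $s\in S(W)$, let $r_s$ count the $b$-subsets with sum $s$, and let $r_s(x)$ count those containing $x$. Separation gives $r_s(x)\in\{0,1\}$, and $\sum_xr_s(x)=br_s$.

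The batch-sum law of $W\setminus\{x\}$ is $P_x(s)=(r_s-r_s(x))/K$. Hence
$$\sum_{x\in W}\sum_s\Big(\sqrt{P_x(s)}-\sqrt{r_s/K}\Big)^2\le\frac1K\sum_s\sum_x\frac{r_s(x)}{r_s}\le\frac{b(2bN)^{b-1}}K=O_b(1/N).$$
At least two points $x\ne y$ contribute $O_b(N^{-2})$ each, so $H^2(P_x,P_y)=O_b(N^{-2})$. By (4), the laws of $t\le c_bN^2$ observations are within total variation $1/2$ when $c_b$ is small. The two sets have different means, so the two error probabilities sum to at least $1/2$. ∎

### A.8 Proof of Theorem 3.8

All implied constants in this proof are absolute. Put
$$M=\lfloor2\Lambda^{2/5}/b\rfloor\ge2,\qquad\sigma^2=bM/2\in[\Lambda^{2/5}/2,\ \Lambda^{2/5}].$$
Let $\xi_1,\dots,\xi_N$ be independent copies of $\mathrm{Bin}(2M,\frac12)-M$. Consider the points $(\xi_n,a_n)\in\mathbb Z^{1+h}$, with $a_n$ from Lemma A.2. Let $P$ be their batch-sum law, and let $P^+$ be its shift by the first unit vector $e_0$.

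**A unit shift is hard to detect.** Partition the batches into classes $\mathcal C$ according to $\sum_{n\in B}a_n$. There are at most $K/\Lambda$ classes. Let $p_{\mathcal C}$ be the law of $\sum_{n\in B}\xi_n$ for a uniform $B\in\mathcal C$. Then
$$H^2(P,P^+)=\sum_{\mathcal C}\frac{|\mathcal C|}KH^2(p_{\mathcal C},p_{\mathcal C}^+).$$

Expand the quadratic form $\mathcal E(p_{\mathcal C})$ as an average over pairs $B,B'\in\mathcal C$, and let $j=|B\setminus B'|$. Given the variables on $B\cap B'$, the two remaining sums are independent. Each has the law $\varphi_j$ of a sum of $j$ copies of $\xi_1$. The expected contribution of the pair is therefore
$$\sum_s\Big(\sigma^2+\frac{(b-j)M}2+s^2\Big)(\Delta^2\varphi_j(s))^2+\sum_s(\Delta\varphi_j(s))^2.\tag{7}$$

For $j=0$, this is $O(\sigma^2)$. Otherwise, separation of the $a_n$ forces $j>h\ge b/4$, so $\sigma^2\le2Mj\le4\sigma^2$. On $[-\pi,\pi]$, the Fourier transform $\hat\varphi_j(\theta)=\cos^{2Mj}(\theta/2)$ then satisfies
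$$|\hat\varphi_j(\theta)|\le e^{-\sigma^2\theta^2/8},\qquad|\hat\varphi_j'(\theta)|\le\sigma^2|\theta|e^{-\sigma^2\theta^2/16}.$$
Parseval's identity gives $\sum(\Delta^2\varphi_j)^2=O(\sigma^{-5})$, and shows that $\sum s^2(\Delta^2\varphi_j)^2$ and $\sum(\Delta\varphi_j)^2$ are $O(\sigma^{-3})$. Thus (7) is $O(\sigma^{-3})$, and
$$\mathbb E\,\mathcal E(p_{\mathcal C})=O\big(\sigma^{-3}+\sigma^2/|\mathcal C|\big).$$
Lemma A.3, Jensen's inequality and $\sigma^5\le\Lambda$ now yield
$$\mathbb EH^2(P,P^+)=O\Big(\sigma^{-1/2}\sqrt{\sigma^{-3}+\sigma^2/\Lambda}\Big)=O(\sigma^{-2}).$$

By Markov's inequality, we can fix $\xi$ such that $H(P,P^+)\le C_1/\sigma$ for an absolute $C_1\ge1$, and $\frac1N\sum_n\xi_n^2\le3M/2$. The first coordinate of the batch sum then has variance at most $3\sigma^2$.

**The two problems.** Choose a linear map $\Pi:\mathbb R^{1+h}\to\mathbb R^d$ close to $(\xi,a)\mapsto(\xi,0,\dots,0)$, so that the batch sum has variance at most $4\sigma^2$ and $\frac12\le\|\Pi e_0\|\le2$. By Lemma A.2, we can avoid finitely many proper algebraic sets of maps to make the image $h$-separated, and in general position if $d\le h$.

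Let $X$ be this image, centered to have mean zero. Put
$$X'=X+\frac kb\Pi e_0,\qquad k=\Big\lfloor\frac\sigma{2C_1\sqrt t}\Big\rfloor .$$
For small $c_0$, the bound on $t$ ensures $k\ge1$, and so $k\ge\sigma/(4C_1\sqrt t)$. After a common rescaling, we may assume $D_V=4\sigma^2/b^2$. Both sets then have mini-batch variance at most $D_V$ and mean of norm at most $\sqrt{D_V}$.

By the triangle inequality, their batch-sum laws have Hellinger distance at most $kC_1/\sigma$. By (4), the laws of $t$ observations are within total variation $1/2$. The means differ by at least $k/(2b)$. Every estimator therefore errs by at least $k/(4b)$ with probability at least $1/4$ on one of the two sets. Its mean squared error there is
$$\Omega(k^2/b^2)=\Omega(D_V/t).$$
For the losses (2), both $-cw_{t+1}$ and $\widehat G_t-cw_t$ are estimators of $\bar x$ from $t$ batch means. Their errors are $c\|w_{t+1}-w^*\|$ and $\|\widehat G_t-\nabla F(w_t)\|$, respectively. This proves both inequalities. ∎
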